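\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amsfonts,url,cite}
\newtheorem{theorem}{Theorem}
\newcommand{\ETI}{\mathrm{ETI}}
\newcommand{\e}{\mathrm{e}}

\begin{document}

\title{Guessing and checking\\ to isolate infected individuals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose each of $n$ individuals is infected independently with probability $p \sim n^{-(1-\alpha)}$, where $\alpha<1$, and we may run one round of perfect pooled tests. How many tests must we spend on each infected individual we find, if with high probability nobody is to be wrongly declared infected? Aldridge gave an upper bound that rests on the threshold theorem for exact recovery.

We give a short proof from first principles. Provided the expected number of infections tends to infinity, we attain the optimal cost of $(1+o(1))\log_2(1/p)$ tests, which implies Aldridge's bound. McMorrow and Scarlett obtained this cost, for a known number of infections, by a longer argument; ours needs only the union bound and Chebyshev's inequality. We also settle the endpoint $p\sim 1/n$, where the truth of Aldridge's formula depends on whether the number of infections is fixed or random.
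\end{abstract}

\section{Introduction}

\subsection{The problem}

A pooled test reports whether a chosen group of individuals includes anyone infected. (See \cite{survey} for background.) When tests are scarce, it may be better to find many infected individuals cheaply than to insist on finding them all. Aldridge \cite{aldridge} measured the cost of doing so by the \emph{expected tests per infected individual found}, or ETI.

The main result of that paper \cite[Theorem 2]{aldridge} concerns its `theoretical model', in which close to $k\sim n^\alpha$ of the $n$ individuals are infected. It states that, to first order, one can achieve an ETI of $\min\{\ETI_{\mathrm{full}},\ETI_{\mathrm{saff}}\}$, where
\begin{align*}
\ETI_{\mathrm{full}} &= \max\Big\{\log_2\frac nk,\ \frac{\ln k}{\ln 2}\Big\},\\
\ETI_{\mathrm{saff}} &= 2\e\log_2\frac nk .
\end{align*}
The second bound is an easy adaptation of the SAFFRON scheme \cite{saffron}. The difficulty is in the first, for which \cite{aldridge} quotes the exact recovery threshold of Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick \cite{cghl1,cghl2}.

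Both quantities are at least $\log_2(n/k)$, so it is enough to achieve this smaller ETI. McMorrow and Scarlett \cite{ms} did so for $0<\alpha<1$ and a known number of infections. They extend the information-density analysis of approximate recovery in \cite{sc} to get a first estimate, and then remove its false positives by a local search, which requires a further large deviations analysis. (The simpler `definite defectives' decoder has a known guarantee that is worse by a factor of $1/\ln 2$ \cite[Section I-C]{ms}, so it does not give $\ETI_{\mathrm{full}}$ for small $\alpha$.)

Our contribution is a much shorter route to the same ETI, quoting no group testing results. We cut the population into blocks with only a few infections each. Within a block, one union bound shows that we can usually guess the infected set. Some blocks may be guessed wrongly, so a few more tests, run at the same time, check each guess. The main point is that the check is safe \emph{however bad the guess is}: a noninfected individual has no influence on the test results, and so can fit them only by chance. We therefore never have to study what wrong guesses look like.

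Several ingredients are borrowed. Working in blocks, and ignoring anyone the budget does not cover, follow \cite{aldridge,saffron,tas}. The guess is the smallest satisfying set of \cite{abj}, and its analysis is a version of the classical result for a fixed number of infections \cite{freidlina,malyutov}. The check relies on tests with just one infected member, as do the decoders of \cite{abj,ms}. Verifying an estimate with a few extra tests is familiar from multi-stage testing \cite{dm,scarlett}.

\subsection{The model}

We consider only the theoretical model. (The formula for the `practical model' in \cite[Theorem 1]{aldridge} is a separate, direct calculation.)
\begin{itemize}
\item Individuals are infected independently, each with known probability $p=n^{-(1-\alpha)+o(1)}$, for a fixed $\alpha\in[0,1)$. We write $q=1-p$, $k=pn$ and
\[ L=\log_2\frac1p=\log_2\frac nk=\Theta(\ln n). \]
\item The number of infections is assumed in \cite{aldridge} to be concentrated around $k$. This amounts to $k\to\infty$, which is automatic for $\alpha>0$. Section~\ref{sec:boundary} deals with bounded $k$.
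\item Tests are error-free, and all pools are chosen, possibly at random, before any result is seen.
\item A scheme \emph{fails} if it declares a noninfected individual to be infected. The probability of failure must tend to $0$.
\end{itemize}
Let $K$ be the number of infected individuals found, counted as $0$ if the scheme fails. The ETI is the number of tests used divided by $\mathbb EK$.

\section{Results for a single block}

Fix integers $h\ge d\ge1$ and a block of $m\le d/p$ individuals. Here $d$ is the number of infections the block is built to handle, and $h$ is the amount of evidence we demand. We run
\[ \lceil dL\rceil+8dh \ \text{ \emph{guessing tests}}, \qquad 8dh\ \text{ \emph{checking tests}}. \]
Each individual joins each test independently with probability $\theta=1-2^{-1/d}$. Note that
\[ (1-\theta)^d=\frac12, \qquad \frac1{2d}\le\theta\le\frac1d , \]
since $z/2\le 1-2^{-z}\le z$ for $z\in[0,1]$. All the tests are run together, and we decode as follows.
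\begin{itemize}
\item \emph{Guess.} Among the sets of at most $d$ individuals that would have produced the results of the guessing tests, let $A$ be a smallest. Break ties in a fixed order, and put $A=\emptyset$ if there is no such set.
\item \emph{Check.} For each individual $x$, let $U_x$ be the set of positive checking tests containing no member of $A\setminus\{x\}$. Declare $x$ infected if $|U_x|\ge h$ and $x$ is in every test of $U_x$.
\end{itemize}

\begin{theorem}\label{thm:block}
Fix the set $S$ of infected individuals in the block.
\begin{itemize}
\item[(a)] Whatever the size of $S$, each $x\notin S$ is declared infected with probability at most $d^{-h}$.
\item[(b)] If $|S|\le d$, then $\mathbb P(A\ne S)\le(2/\e)^h$.
\item[(c)] If $|S|\le d$, then each $x\in S$ is missed with probability at most $(2/\e)^h+2/h$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
For (a), reveal the whole design except which checking tests $x$ joins. As $x$ is not infected, this determines all the results, and hence $A$ and $U_x$. If $|U_x|\ge h$, then $x$ joins every test of $U_x$ with probability $\theta^{|U_x|}\le d^{-h}$.

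For (b), if $A\ne S$ then some set $B\ne S$ with $|B|\le|S|$ gives the same result as $S$ on every guessing test. Fix any $B\ne S$ with $|B|\le|S|$, and put $i=|B\setminus S|$ and $j=|S\setminus B|$. Then $j\ge i$ and $j\ge1$. A test tells the two sets apart if it avoids $S$ and meets $B\setminus S$, or avoids $B$ and meets $S\setminus B$. Each of $S$ and $B$ is avoided with probability at least $1/2$, so the probability $\rho$ that they give the same result satisfies
\[ \rho\le 1-\frac{1-2^{-i/d}}2-\frac{1-2^{-j/d}}2=\frac{2^{-i/d}+2^{-j/d}}2 . \]
From $j\ge i$ we get $\rho\le2^{-i/d}$, and from $j\ge1$ we get $\rho\le1-\theta/2\le\e^{-1/(4d)}$. Use the first bound on $\lceil dL\rceil$ of the guessing tests and the second on the other $8dh$. Then $B$ agrees with $S$ on all of them with probability at most $p^i\e^{-2h}$. Summing this bound over all subsets $B$ of the block gives
\begin{align*}
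\mathbb P(A\ne S)&\le \e^{-2h}\,2^{|S|}(1+p)^{m-|S|}\\
&\le\e^{-2h}(2\e)^d\le(2/\e)^h ,
\end{align*}
where we used $mp\le d\le h$.

For (c), let $N$ be the number of checking tests whose only infected member is $x$. If $A=S$, these are exactly the tests in $U_x$, so $x$ is declared infected provided $N\ge h$. Now $N$ is binomial with mean
\[ \mu=8dh\,\theta(1-\theta)^{|S|-1}\ge2h \]
and variance at most $\mu$. Chebyshev's inequality gives $\mathbb P(N<h)\le4/\mu\le2/h$, and we add the bound from (b).
\end{IEEEproof}

\section{Results for the theoretical model}

We now test as many blocks as the population and the budget allow.

\begin{theorem}\label{thm:main}
In the theoretical model with $k\to\infty$, suppose $T$ tests are available, where $T/L\to\infty$. Put $M=\min\{k,T/L\}$. For large $n$, there is a nonadaptive scheme within this budget that uses $(1+o(1))ML$ tests, fails with probability at most $1/n$, and has $\mathbb EK\sim M$. In particular,
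\[ \ETI\sim\log_2\frac nk\le\min\{\ETI_{\mathrm{full}},\ETI_{\mathrm{saff}}\}. \]
\end{theorem}

\begin{IEEEproof}
Take $d=\lfloor\sqrt{\min\{M,\ln n\}}\rfloor$, so that $d\to\infty$ and $d=o(M)$, and set
\[ h=\Big\lceil\frac{2\ln n}{\ln d}\Big\rceil,\qquad m=\Big\lfloor\frac{d-d^{2/3}}p\Big\rfloor . \]
Then $h\ge 2d^2/\ln d\ge d$ and $h=o(L)$. So a block uses $\tau=\lceil dL\rceil+16dh\sim dL$ tests, and holds $mp\sim d$ infections on average. We test
\[ b=\big\lfloor\min\{n/m,\ T/\tau\}\big\rfloor\sim M/d \]
disjoint blocks. This takes $b\tau\le T$ tests, and $b\tau\sim ML$.

First, whoever is infected, Theorem~\ref{thm:block}(a) shows that the scheme fails with probability at most $nd^{-h}\le1/n$.

Second, condition on a given member $x$ of a block being infected. The number of other infections in that block is binomial with mean at most $d-d^{2/3}$ and variance at most $d$. By Chebyshev's inequality, it reaches $d$ with probability at most $d^{-1/3}$. Otherwise Theorem~\ref{thm:block}(c) applies. Hence, with probability at least
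\[ 1-d^{-1/3}-(2/\e)^h-2/h-1/n=1-o(1), \]
$x$ is found and the scheme does not fail. Summing over the $bm$ members of the blocks gives $\mathbb EK\sim bmp\sim M$.
\end{IEEEproof}

This completes the proof of Aldridge's theorem. In terms of the \emph{rate} $H(p)/(p\,\ETI)$, where $H(p)\sim pL$ is the binary entropy, we have achieved rate $1$ for every $\alpha\in[0,1)$ when $k\to\infty$. This also gives the rate form of the result \cite[Theorem 3]{aldridge}. (The two forms in \cite{aldridge} differ by powers of $\ln2$, but neither claims a rate above $1$.)

Note that we could instead keep $d$ a large constant. The same estimates then give an ETI of $(1+O(1/\ln d))L$ for large $n$, with the implied constant depending on $\alpha$, and trying every candidate for $A$ takes time $n^{d+O(1)}$. So any fixed rate below $1$ is achieved in polynomial time. On the other hand, the exponential-time decoder of \cite{ms} misses only a polynomially small fraction of the infections. That refinement does not affect the ETI to first order, and we do not prove it.

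\section{Results at the boundary}\label{sec:boundary}

Nothing in this section is needed for Theorem~\ref{thm:main}. We show that its ETI is optimal and that the condition $k\to\infty$ is necessary, using a form of the standard counting bound \cite{survey}.

\begin{theorem}\label{thm:lower}
Suppose infections are independent, $p\to0$, and $k$ is bounded away from $0$. With $K$ counted as $0$ on failure, any nonadaptive scheme using $T\ge1$ tests has
\[ \ETI\ge(1-o(1))\frac{L}{1-q^n}. \]
\end{theorem}

\begin{IEEEproof}
Condition on the scheme's own randomness, and put $t=T/L$. There are at most $2^T=p^{-t}$ possible outputs, and a given set of $s$ or more individuals is wholly infected with probability at most $p^s$. Also $K=0$ if nobody is infected. So for $s\ge1$,
\[ \mathbb P(K\ge s)\le\min\{1-q^n,\ p^{s-t}\}. \]
Fix $\gamma\in(0,1)$. Use the first bound for $s\le t/(1-\gamma)$, and the second, which is then at most $p^{\gamma s}$, for larger $s$. This gives
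\[ \mathbb EK\le\frac{(1-q^n)\,t}{1-\gamma}+\frac{p^\gamma}{1-p^\gamma}. \]
The last term is negligible, since $t\ge1/L$, $Lp^\gamma\to0$ and $1-q^n\ge1-\e^{-k}$. Now let $\gamma\to0$.
\end{IEEEproof}

If the endpoint $\alpha=0$ is read literally as $p\sim1/n$, then two assumptions of \cite{aldridge}, independence and concentration, are incompatible. We can deal with either one.

Suppose first that we keep concentration, so that exactly $k$ individuals are infected for a fixed $k\ge1$. Take a single block with $m=n$, $d=k$ and $h=\lceil\sqrt{\ln n}\rceil$, and simply output $A$. This uses $(1+o(1))kL$ tests, and by Theorem~\ref{thm:block}(b) it is correct with probability tending to $1$. So again $\ETI\sim L$, and Aldridge's bound holds.

Suppose instead that we keep independence. Theorem~\ref{thm:lower} then forces $\ETI\ge(1-o(1))L/(1-\e^{-1})$, so no scheme achieves $\ETI_{\mathrm{full}}=L$. The bound $\ETI_{\mathrm{saff}}$ does survive, by the argument of \cite{aldridge,saffron}, which we recall for completeness. Give $m=\min\{n,\lfloor1/p\rfloor\}$ individuals distinct labels of $\lceil L\rceil$ bits. For each position, pool those with a $0$ there and, separately, those with a $1$. Exactly half of these tests are positive if and only if exactly one of the $m$ individuals is infected, and the results then reveal the label. This has probability $mpq^{m-1}\to1/\e$, so $\ETI\sim2\e L$ with no chance of failure. For any $\alpha$, the same construction covers budgets that are a bounded multiple of $2\lceil L\rceil$.

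\end{document}
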